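# Counting nonlocal checks: what long-range stabilizers of unbounded weight can buy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum code that outperforms all geometrically local codes needs long-range interactions. Baspin & Krishna, and then Dai & Li, bounded the number of distant pairs of qubits that must share a check. This counts long-range measurements only if the checks have bounded weight. Here we count the measurements themselves, for stabilizer codes with checks of any weight. In 2D we determine the best distance $d$ of a code with $n$ qubits, $k$ logical qubits and $M$ checks of range above $\ell$, up to constant factors in $n$, $\ell$ and $d$. For constant $\ell$ it is
$$\sqrt{\frac nk}+\frac{M}{\log(2+k/M)}\sqrt{\frac n{k+M}},$$
and surface codes concatenated with an outer code attain it. The upper bound extends to higher dimensions.

We then remove the weight limit from the 2D stacked architecture, which allows $n/4^l$ checks of range about $2^l$, placed anywhere. LDPC codes in this model have $d=O(n^{2/3})$. Without the weight limit we reach $d=\Omega(n/\log^2 n)$, and we show that the optimal tradeoff is $kd=\Theta(n\log n)$ for $n^{\epsilon}\le k\le n^{1-\epsilon}$. If each check is confined to a dyadic square of the size of its layer, as ours are, then $d=O(n/\log n)$.

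## 1. Introduction

Protecting quantum information means measuring the checks of a code over and over, and checks whose qubits are close together are the easiest to measure. Such checks also limit the code. By the results of Bravyi & Terhal [1] and Bravyi, Poulin & Terhal (BPT) [2], a stabilizer code that is local in 2D satisfies $kd^2=O(n)$.

Baspin & Krishna [3] asked how much nonlocality it takes to do better. They proved, for instance, that a low-density parity-check (LDPC) code of distance $n^{1/2+\epsilon}$ needs $\Omega(n^{1/2+\epsilon})$ long interactions. An interaction is a pair of qubits that share a check. Related counts appear in [4, 5]. Dai & Li [6] then showed that every stabilizer code sufficiently far beyond the BPT bound has $\Omega(\max(k,d))$ long interactions, and they found the optimal length. Dai, Li & Tang [7] extended this to all dimensions.

For LDPC codes, long interactions and long checks are equally numerous up to a constant. In general, one check of weight $w$ can supply about $w^2/2$ interactions, so a count of interactions guarantees only one long check. Yet checks are often the natural unit of cost. A check shared by two modules consumes one Bell pair whatever its weight [8]. Yoked surface codes [9] improve on the surface code by adding a few very heavy checks, and hierarchical memories [10] also place a nonlocal code above a local one. This leads to **Question 1:** how many long-range checks does an $[[n,k,d]]$ code need, if they may have any weight?

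A second question concerns all ranges at once. The stacked architecture of [3] is modelled on concatenated codes: its checks come in layers, and each doubling of the range divides their number by four. Unlike a concatenated code, it was assumed to have bounded weight. Under that assumption the published bounds are $d=O(n^{2/3})$ and $kd^2\max(k,d)^2=O(n^3)$ [6], improving on [3]. **Question 2:** is the stack limited by its scarcity of long checks, or by their low weight?

Theorem 2 answers Question 1 in 2D up to constant factors, and gives an upper bound on the distance in every dimension $D\ge2$. For example, one logical qubit at distance $n^{1/2+\epsilon}$ in 2D takes $\Theta(n^{2\epsilon})$ long checks. For $\epsilon<1/2$ this is polynomially fewer than an LDPC code needs.

Theorem 5 addresses Question 2. With the same numbers and ranges of checks, but no limit on weight, the stack supports distance $\Omega(n/\log^2n)$. The construction rests on codes of linear distance that have only $O(\log^2 n)$ checks per dyadic square. We prove that a logarithmic loss is unavoidable when the checks respect the dyadic squares. We also determine the tradeoff between $k$ and $d$ for $n^\epsilon\le k\le n^{1-\epsilon}$.

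All our results concern code parameters. We do not analyze circuits for measuring heavy checks fault tolerantly.

## 2. Background and intuition

Let $V$ be a set of $n$ qubits. We ignore phases and treat Pauli operators as vectors over $\mathbb F_2$. A stabilizer code is specified by a list of commuting Pauli operators, its *checks*, which span a space $S$. The operators that commute with every check form $S^\perp$. The code has $k=n-\dim S$ logical qubits, and we always assume $k\ge1$. A *logical operator* will mean an element of $S^\perp\setminus S$, and $d$ is the least weight of one.

An *embedding* places the qubits in $\mathbb R^D$ at pairwise distance at least $1$. A box with sides $L_1,\dots,L_D$ then contains $O(\prod_i(1+L_i))$ qubits. The *range* of a check is the diameter of its support. Implied constants may depend on $D$, and $\log$ is to base 2.

For $U\subseteq V$, let $g(U)$ be the dimension of the space of classes in $S^\perp/S$ that have a representative supported in $U$. We use the cleaning lemma [1] in its counting form [11].

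**Lemma 1.** *For every $U$, we have $g(U)+g(V\setminus U)=2k$.*

Removing a set $C$ from $U$ lowers $g(U)$ by at most $2|C|$. Hence every partition $V=A\sqcup B\sqcup C$ satisfies
$$g(A)+g(B)\ge 2k-2|C|. \tag{1}$$

We also use the existence of good stabilizer codes [12]: for integers $1\le y\le a$ there is a code with $O(a)$ qubits, exactly $y$ logical qubits and distance at least $a$.

The idea of the upper bound is as follows. Colour the qubits with two colours, so that each colour breaks into pieces that no short check joins. By Lemma 1, one colour supports a logical operator. Its restrictions to the pieces can violate only the $M$ long checks, so by linear algebra $M+1$ pieces already support a logical operator. In the plane we use a grid of spacing $r$ as one piece, and fill each cell with concentric rings of alternating colour. This gives $d=O(n/r+Mr)$, and hence $d=O(\sqrt{nM})$. To capture the dependence on $k$ we will need rings at two scales.

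## 3. Long checks in $D$ dimensions

For a fixed range $\ell\ge1$ and real $x,y>0$, define
$$F(x,y)=\min\left\{x,\ \ \ell\,x^{(D-1)/D},\ \ \ell^D(x/y)^{(D-1)/2}\right\}.$$
Up to a constant, this is the known bound on the distance of a code with $x$ qubits, $y$ logical qubits and no check of range above $\ell$ [6, 7].

**Theorem 2 (Main).** *Let $D\ge2$, $\ell\ge1$ and $1\le k,M\le n$. Put $h=\log(2+k/M)$ and*
$$d^*=F(n,k)+\frac Mh\,F\!\left(\frac{nh}{k+M},\,h\right).$$

1. *If an $[[n,k,d]]$ stabilizer code is embedded in $\mathbb R^D$ and at most $M$ of its checks have range above $\ell$, then $d=O(d^*)$.*
2. *Let $D=2$ and $k+M\le n$. There is an embedded stabilizer code with $O(n)$ qubits, at least $k$ logical qubits and distance $\Omega(d^*)$, in which all but at most $M$ checks have range $O(\ell)$.*

Sections 3.1 and 3.2 develop the tools, and Section 3.3 contains the proof.

**Discussion:**

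1. The second term of $d^*$ is the distance of a concatenated code. It has about $(k+M)/h$ local blocks with $h$ logical qubits each, and an outer code with $M$ checks and distance about $M/h$. So in 2D, no use of the long checks beats concatenation by more than constant factors. For constant $\ell$ the blocks can be ordinary surface codes. In this sense yoking [9], with a good outer code, is optimal.

2. Whatever the value of $k$, the proof gives $d=O(\ell\,n^{(D-1)/D}M^{1/D})$. In 2D, a code of distance $n^{1/2+\epsilon}$ therefore has $\Omega(n^{2\epsilon}/\ell^2)$ checks of range above $\ell$, for every $\ell$ up to a small constant times $n^\epsilon$. For $k=1$ this is tight at each $\ell$ separately.

3. Take constant $\ell$ in 2D, with $k\propto n$ and $d\propto n^\alpha$ for $0<\alpha<1$. The optimal number of long checks is then $\Theta(n^\alpha\log n)$. An LDPC code needs $\Omega(n)$ [6].

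### 3.1 From pieces to logical operators

Call a check *long* if its range exceeds $\ell$, and *short* otherwise. The *syndrome* of an operator is the vector in $\mathbb F_2^M$ that records which long checks it anticommutes with.

**Lemma 3.** *Suppose that $g(U)\ge1$, and that $U$ is partitioned into pieces so that no short check meets two pieces. Then there is a set $\mathcal B$ of at least $g(U)$ operators, each supported in one piece, with the following properties.*

1. *If the syndromes of a nonempty subset of $\mathcal B$ sum to zero, then the sum of that subset is a logical operator.*
2. *Some such subset has at most $M+1$ elements.*

*Proof.* Let $N$ be the space of operators on $U$ that commute with all short checks. The restriction of an element of $N$ to a piece again lies in $N$. So $N$ is spanned by operators supported in single pieces. Choose $\mathcal B$ among these to represent a basis of $(N+S)/S$. Every logical operator on $U$ lies in $N$, so $|\mathcal B|\ge g(U)$.

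The sum of a nonempty subset of $\mathcal B$ lies outside $S$. If its syndrome vanishes, it lies in $S^\perp$. This proves the first property.

A logical operator on $U$ equals such a sum modulo $S$, so the syndromes of $\mathcal B$ are linearly dependent. A minimal dependent family in $\mathbb F_2^M$ has at most $M+1$ members. ∎

### 3.2 A colouring at two scales

The next lemma combines the alternating strips of [1], the deleted corners of [2] and the random shift used in [6].

**Lemma 4.** *Let $1\le\ell\le r\le R$, with $R/r$ an integer. Any $n$ embedded qubits have a partition $A\sqcup B\sqcup C$, and a division of $A$ and $B$ into small and large pieces, such that:*

1. *distinct pieces of $A$ are more than $\ell$ apart, and the same holds for $B$;*
2. *each small piece has $O(\ell r^{D-1})$ qubits;*
3. *the large pieces have $O(n\ell/r)$ qubits in total.*

*We may also require either one of the following.*

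- (a) *$C$ is empty, one large piece has $O(n\ell/R)$ qubits, and each other large piece has $O(\ell R^{D-1})$.*
- (b) *$|C|\le8D^2n\ell^2/R^2$, and each large piece has $O(\ell R^{D-1})$ qubits.*

*Proof.* Tile space by big cubes of side $R$, indexed by $z\in\mathbb Z^D$, and subdivide these into little cubes of side $r$. Shift the tiling uniformly at random. Almost surely no qubit lies on a face. For a qubit $x$, define
$$\alpha(x)=\left\lfloor \frac{\operatorname{dist}(x,\text{boundary of its big cube})}{r}\right\rfloor,\qquad \beta(x)=\left\lfloor \frac{\operatorname{dist}(x,\text{boundary of its little cube})}{\ell}\right\rfloor.$$
The function $\alpha$ is constant inside each little cube.

A small piece consists of the qubits of one little cube with a given value $\beta\ge1$. A large piece consists of the qubits of one big cube with $\beta=0$ and a given value of $\alpha$. The two colours $A$ and $B$ are assigned as follows.

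- For (a), colour by the parity of $\alpha+\beta$, and merge all large pieces with $\alpha=0$ into one piece $T$.
- For (b), colour by the parity of $\alpha+\beta+\sum_iz_i$. Then move to $C$ every qubit that is within $\ell$ of hyperplanes of the big tiling in two different coordinate directions.

To check property 1, take two qubits of the same colour at distance at most $\ell$. If they share a little cube, their values of $\beta$ differ by at most one. The values are then equal, and the qubits share a piece.

Otherwise both have $\beta=0$. If they share a big cube, the same argument applies to $\alpha$. If they do not, both have $\alpha=0$. In case (a) they both lie in $T$. In case (b) they lie outside $C$, so their indices $z$ differ in exactly one coordinate, by one. Their colours would then differ, so this last case cannot occur.

The qubits of a little cube with a given $\beta$ lie in $2D$ slabs of thickness $\ell$, so they number $O(\ell r^{D-1})$. A big cube contains at most $2D(R/r)^{D-1}$ little cubes with a given $\alpha$. This bounds the size of every piece other than $T$.

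For each qubit,
$$\Pr[\beta=0]\le\frac{2D\ell}r,\qquad \Pr[\alpha=\beta=0]\le\frac{2Dr}R\cdot\frac{2D\ell}r,\qquad \Pr[x\in C]\le\frac{2D^2\ell^2}{R^2}.$$
The middle estimate holds because the choice of little cube within the big cube is independent of the position within the little cube. By Markov's inequality, some shift makes all three counts at most four times their expectations. ∎

### 3.3 Proof of Theorem 2

**Claim 1, for $k\le64M$.** We first show, for every $k$, that
$$d=O\big(\ell\,n^{(D-1)/D}M^{1/D}\big). \tag{2}$$
Put $r=R=(n/M)^{1/D}$. If $r<\ell$, then (2) follows from $d\le n$. Otherwise apply Lemma 4(a). By (1), one colour supports a logical operator. By Lemma 3, some $M+1$ pieces support one. Hence $d=O(n\ell/r+M\ell r^{D-1})$, which is (2).

If $k\le64M$, then $h=\Theta(1)$ and $k+M=\Theta(M)$. The second term of $d^*$ is then of order
$$M\,F(n/M,1)=\min\{n,\ \ell\,n^{(D-1)/D}M^{1/D}\},$$
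so (2) proves the claim in this case.

**Claim 1, for $k>64M$.** Write $b=F(n,k)$ and $\nu=nh/k$. It suffices to prove
$$d=O\big(b+(M/h)\,X\big) \tag{3}$$
for each of the three values $X=\nu$, $X=\ell\nu^{(D-1)/D}$ and $X=\ell^D(n/k)^{(D-1)/2}$.

If $\ell^D\ge n$ then $b=n$ and (3) is trivial, so assume $\ell^D<n$. Set
$$R_0=\min\{n^{1/D},\,4D\ell\sqrt{n/k}\},\qquad r=\min\{R_0,\max(\ell,\nu^{1/D})\},\qquad R=r\lceil R_0/r\rceil.$$
Then $\ell\le r\le R_0\le R\le 2R_0$, and $\ell R_0^{D-1}=\Theta(b)$.

Apply Lemma 4(a) if $R_0=n^{1/D}$, and Lemma 4(b) otherwise. In both cases $|C|\le k/2$ and every piece has $O(b)$ qubits. By (1), one colour has $g\ge k/2$. Lemma 3 applied to that colour gives $|\mathcal B|\ge k/2$. We use two estimates.

*(i) If pieces of total size $\Lambda$ contain at least $k/4$ elements of $\mathcal B$, then $d=O(b+M\Lambda/k)$.*

Order these pieces by decreasing number of elements of $\mathcal B$ per qubit. Take the shortest initial segment that contains more than $M$ elements. Their syndromes are dependent, so the segment supports a logical operator. Without its last piece, the segment has at most $M$ elements, at density at least $k/(4\Lambda)$. It therefore has at most $4M\Lambda/k$ qubits. The last piece adds $O(b)$.

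*(ii) If at least $k/4$ elements of $\mathcal B$ have weight at most $s$, then $d=O(s+sM/h)$.*

Let $\lambda=\log(k/(4M))$, so that $\lambda>4$ and $\lambda\ge h/2$. Let $t=\lfloor M/\lambda\rfloor+1$, which is at most $M$. The number of $t$-element subsets of these operators is at least $(k/(4t))^t\ge2^{\lambda t}>2^M$. Two of the subsets have the same total syndrome. Their symmetric difference sums to a logical operator of weight at most $2ts$.

Estimate (i), applied to all pieces, gives (3) for $X=\nu$. Estimate (ii) with $s=O(b)$ gives (3) for $X=b$, and hence for $X=\ell^D(n/k)^{(D-1)/2}$.

It remains to treat $X=\ell\nu^{(D-1)/D}$. If $\nu^{1/D}\le\ell$, then $X\ge\nu$. If $\nu^{1/D}\ge R_0$, then $X=\Omega(b)$. Both cases are already covered, so suppose that $r=\nu^{1/D}$. Either the large pieces or the small pieces contain at least $k/4$ elements of $\mathcal B$.

- For the large pieces, use (i) with $\Lambda=O(n\ell/r)$, noting that $Mn\ell/(rk)=(M/h)X$.
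- For the small pieces, use (ii) with $s=O(\ell r^{D-1})$, noting that $\ell r^{D-1}=X=O(b)$.

This proves Claim 1.

**Claim 2.** We begin with the local codes of Dai & Li [6], arranged to have an exact number of logical qubits. Let $y\ge 1$ be an integer and let $x\ge y$. Put
$$a=\lfloor\min(\ell^2,x)\rfloor,\qquad \sigma=\big\lceil\sqrt{x/\max(y,a)}\,\big\rceil.$$
Divide $y$ logical qubits into $\lceil y/a\rceil$ groups of size at most $a$. For a group of size $y'$, superimpose $y'$ planar surface codes of distance $\sigma$. Encode the $y'$ qubits at each site in a good code of length $O(a)$ and distance at least $a$, laid out in a square of side $O(\sqrt a)$.

The result has $y$ logical qubits, $O(x)$ physical qubits and range $O(\ell)$. Its distance is at least $a\sigma=\Omega(F(x,y))$. The choice $(x,y)=(n,k)$ attains the first term of $d^*$.

For the second term, let
$$y=\lceil h\rceil,\qquad N=\lceil(k+M)/y\rceil,\qquad t=\lfloor M/(16y)\rfloor.$$
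We have $y\le k+M$, so $N\le2(k+M)/y$. If $t=0$, the second term of $d^*$ is $O(F(n,k))$ and we are done.

Otherwise $N/t\le64\cdot2^y$, and therefore
$$\log\left[\binom Nt4^{yt}\right]\le t\,\big(3y+\log(64e)\big)<M.$$
Choose a uniformly random $M$-dimensional stabilizer space on $N$ blocks of $y$ qubits. A fixed nonzero operator commutes with it with probability at most $2^{-M}$. So some choice detects every nonzero operator on at most $t$ blocks, as in the Gilbert–Varshamov argument [12].

Encode each block in the local code with $x=ny/(k+M)$. The concatenated code has $O(n)$ qubits and $Ny-M\ge k$ logical qubits. Only the $M$ outer checks can have range beyond $O(\ell)$. Its distance is $\Omega(tF(x,y))$, which is of the order of the second term. The better of the two codes proves the claim. ∎

## 4. The stacked model without a weight limit

We now turn to Question 2. Place $n=4^L$ qubits on a $2^L\times2^L$ grid. A *stacked code of multiplicity $\mu\ge1$* has its checks divided into layers $l=0,\dots,L$. Layer $l$ holds at most $\mu n/4^l$ checks, each supported in some disc of radius $2^l/\sqrt2$.

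For $\mu=1$ these are the numbers and radii of [3]. As in the proofs of [3, 6], the positions of the discs are unconstrained. The grid splits into $n/4^l$ *dyadic squares* of side $2^l$, each of which fits in such a disc. We call the code *nested* if every check of layer $l$ is supported in one of these squares.

This profile is the borderline case of Theorem 2. By (2), linear distance requires $\Omega(n/\ell^2)$ checks of range above $\ell$, for all $\ell$ up to a small constant times $\sqrt n$. The stack supplies about that many. The issue is whether all scales can be used efficiently at the same time.

**Theorem 5.** *The following hold for all sufficiently large $n=4^L$.*

1. *Every stacked code of multiplicity $\mu$ satisfies $kd=O(\mu n\log n)$.*
2. *Fix $\epsilon>0$. For $n^\epsilon\le k\le n^{1-\epsilon}$, there is a nested code of multiplicity $1$ with at least $k$ logical qubits and $d=\Omega_\epsilon(n\log n/k)$.*
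3. *For every $\mu\ge1$, there is a nested code of multiplicity $\mu$ with $d=\Omega(\min\{n,\ \mu n/\log^2n\})$.*
4. *Every nested code of multiplicity $\mu$ satisfies $d=O(\mu n/\log n)$.*

**Discussion:**

1. At $\mu=1$, Claim 3 gives distance $\Omega(n/\log^2 n)$. The bound $d=O(n^{2/3})$ therefore depends essentially on the weight limit, and no exponent below $1$ can replace it.

2. Claim 1 also applies to LDPC codes. It improves on [6] whenever $k=n^a$ with $1/3<a<1$. In particular it excludes fiber bundle codes, which have $k,d=\widetilde\Theta(n^{3/5})$, and 4D hyperbolic codes of constant rate and polynomial distance. Both were left open in [3, 6]. A classical bound of the same shape, for tree realizations of linear codes, is due to Kashyap [13].

3. The multiplicity that a nested code needs for linear distance lies between $\Omega(\log n)$ and $O(\log^2n)$. We do not know the exact order. We also do not know whether Claim 4 holds without nesting.

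4. Repeatedly concatenating an $[[N,1]]$ code uses about $N$ checks per block. The usual product bound on the relative distance loses a constant factor at each level. Optimizing $N$ in a stack with $\mu=1$ therefore guarantees only $d=n\,2^{-\Theta(\sqrt{\log n})}$. The codes below lose only an additive $O(1/\log n)$ per level, on average.

### 4.1 Codes that average over a tree

We build a code in which every logical operator assigns a height to each node of a binary tree. The constraints force the height of a node to be at most the average height of its neighbours, up to a small error. A logical operator has large height at the root, so it must reach a constant fraction of the leaves. The same must hold for both $X$-type and $Z$-type operators.

The code is a tensor-network code (see, for example, [14]), which we describe as a normal realization in the sense of Forney [15]. Adjacent nodes are wired together by complete bipartite graphs, a pattern that also represents quadratic costs in minimum-cut problems [16].

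For a binary vector $x$, let $\operatorname{top}(x)$ be the index of its last nonzero entry, with $\operatorname{top}(0)=0$. Let $\operatorname{top}^*(x)$ be the same quantity for $x$ read backwards. For a word made of three blocks, both quantities are summed over the blocks. The following codes are due to Rosenbloom & Tsfasman [17], and we include a proof.

**Lemma 6.** *Let three block lengths $a_1,a_2,a_3\ge0$ sum to $a$, and let $1\le\delta\le a$. There is a binary linear code whose nonzero words have $\operatorname{top}\ge\delta$, and whose nonzero dual words have $\operatorname{top}^*\ge a+2-\delta$.*

*Proof.* Let $r=a+1-\delta$. To each $f\in\mathbb F_2[T]$ of degree less than $r$, assign the lowest $a_1$ coefficients of $f(T)$, the lowest $a_2$ of $f(T+1)$ and the lowest $a_3$ of $T^{r-1}f(1/T)$. List each block in order of decreasing degree.

If $f\ne0$, the orders of vanishing of these three polynomials at $T=0$ sum to at most $r-1$. Hence its word has $\operatorname{top}\ge a-r+1=\delta$. In particular, the code has dimension $r$.

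Suppose that a dual word $z$ has $\operatorname{top}^*(z)\le r$. Then $z$ is supported on a set of exactly $r$ positions that consists of a final segment of each block. A codeword vanishing on these positions has $\operatorname{top}\le a-r<\delta$, so it is zero. The code therefore takes all $2^r$ values on these positions, which forces $z=0$. ∎

**Lemma 7.** *Let $J\ge1$ and $m=12J$. Place $m^2$ qubits at each leaf of a complete binary tree of depth $J$. There is a CSS code on these qubits such that:*

1. *it has $4J^2$ logical qubits;*
2. *every logical operator acts on more than one sixth of the leaves;*
3. *its checks can be assigned to internal nodes, at most $4m^2$ per node, each supported on the leaves below its node.*

*Proof.* **The network.** Give every node $m$ *slots*, numbered $1,\dots,m$. For each edge $uv$ of the tree, introduce one bit for each pair consisting of a slot of $u$ and a slot of $v$. The bits on edges that end at leaves are *physical*, and correspond to the qubits. Attach $J$ further *logical* bits to each root slot $i$ with $4J<i\le8J$.

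Slot $i$ of an internal node $v$ sees a word with one block for each neighbour $u$. This block lists the bits that join the slot to slots $1,\dots,m$ of $u$, in that order. At the root, the third block consists of the slot's logical bits, if it has any.

Call an assignment of all the bits *valid* if each of these words lies in the code of Lemma 6, with
$$\delta=2i-1\ \text{ at the root},\qquad \delta=3i-1\ \text{ elsewhere}.$$
Let $B$ be the space of pairs $(x,y)$ formed by the physical and logical parts of valid assignments. Define $B'$ in the same way, with each local code replaced by its dual.

We have $B'=B^\perp$, which is Forney's duality [15]. To see this, let $\mathcal C$ be the direct sum of the local codes. Each physical or logical bit occurs once among its coordinates, and every other bit occurs twice. Let $E$ be the space of vectors in which the two copies always agree. Then $E^\perp$ consists of the vectors in $E$ that vanish on the physical and logical bits. A pair is orthogonal to $B$ exactly when its extension by zero lies in $(\mathcal C\cap E)^\perp=\mathcal C^\perp+E^\perp$. This says that the pair lies in $B'$.

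**The averaging inequality.** Take a valid assignment with $y\ne0$. For an internal node $v$, let $t_v$ be its highest slot with a nonzero word, or $0$ if there is none. For a leaf, let $t_v=m$ if any of its physical bits is nonzero, and $t_v=0$ otherwise.

In any word at $v$, the block facing $u$ has $\operatorname{top}\le t_u$. Apply this to the word in slot $t_v$. We get
$$\sum_{u\sim v}t_u\ge3t_v-1\quad(v\text{ internal, not the root}),\qquad J+\sum_{u\sim v}t_u\ge2t_v-1\quad(v\text{ the root}).$$
Both inequalities are trivial when $t_v=0$.

Let $T_j$ be the average of $t_v$ over the nodes $j$ levels above the leaves, and let $\Delta_j=T_j-T_{j-1}$. Averaging the inequalities gives
$$\Delta_j-1\le\tfrac12(\Delta_{j+1}-1)\quad(1\le j<J),\qquad \Delta_J-1\le J/2.$$
Hence $\Delta_j\le1+2^{j-J-1}J$, and so $T_J-T_0\le2J$. Since $y\neq0$, we have $T_J>4J$. Thus $T_0>2J=m/6$, and $x$ is nonzero on more than one sixth of the leaves.

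Now renumber the slots backwards, by $i^*=m+1-i$. By Lemma 6, the nonzero dual words have $\operatorname{top}^*\ge3i^*$ away from the root, and $\operatorname{top}^*\ge2i^*+1$ at the root. The interval of slots that carry logical bits is unchanged. So the same conclusion holds for $B'$.

**The quantum code.** Take as $X$-type and $Z$-type stabilizers
$$S_X=\{x:(x,0)\in B\},\qquad S_Z=\{z:(z,0)\in B'\}.$$
Since $B'=B^\perp$, these spaces are orthogonal, and $S_Z^\perp$ is the physical projection of $B$.

We have shown that neither $B$ nor $B'$ contains a pair $(0,y)$ with $y\ne0$. For $B$, this means that $x$ determines $y$. For $B'$, it means that every $y$ occurs in $B$. Hence $S_Z^\perp/S_X$ has dimension $4J^2$, and the $X$-type logical operators are exactly the $x$ with $y\ne0$. The same holds for $Z$. This proves properties 1 and 2.

For property 3, let $Y_v$ be the space of physical parts of those valid assignments whose nonzero bits all lie on edges below $v$. Then $Y_v=0$ at a leaf, and $Y_v=S_X$ at the root. Let $v$ have children $u$ and $u'$. If the $2m^2$ bits on the edges $uv$ and $u'v$ vanish, such an assignment splits into one below $u$ and one below $u'$. So $Y_u\oplus Y_{u'}$ has codimension at most $2m^2$ in $Y_v$. Extending bases up the tree assigns at most $2m^2$ $X$-type checks to each node. The same argument applies to the $Z$-type checks. ∎

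**Corollary 8.** *There is a constant $\gamma\ge8$ with the following property. For every even $J\ge2$, there is a code on a dyadic square of $n_J=\Theta(2^JJ^2)$ qubits, with $4J^2$ logical qubits and distance $\Omega(n_J)$. Each check can be assigned to a dyadic subsquare of side at least $2$ that contains it, with at most $\gamma J^2$ checks per subsquare.*

*Proof.* Encode each leaf of Lemma 7 in a good code of distance at least $m^2$, padded to fill a dyadic square of $\Theta(m^2)$ qubits. Arrange these squares so that the nodes at even levels cover dyadic squares, and the nodes at odd levels cover halves of them. Reassign the checks of each odd-level node to its parent. ∎

### 4.2 A second moment over checks

Moments of the interaction lengths were proposed in [3] as a measure of nonlocality. In the following bound each check contributes a single term, whatever its weight.

**Lemma 9.** *If a stabilizer code with $d\ge2$ is embedded in the plane and its checks have ranges $\rho_1,\rho_2,\dots$, then $kd=O(\sum_i\rho_i^2)$.*

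*Proof.* Choose $R=\Theta(\sqrt d)$ so that every square of side $R$ contains fewer than $d$ qubits. Lay down a randomly shifted checkerboard of such squares. Call a check *bridging* if it meets two squares of the same colour. An *incidence* is a pair consisting of a bridging check and a square that it meets.

A check of range $\rho<R$ meets at most four squares. It is bridging only if both a horizontal and a vertical grid line cross its bounding box, which has probability at most $\rho^2/R^2$. A check of range $\rho\ge R$ meets at most $9\rho^2/R^2$ squares. So some shift has at most $9\sum_i\rho_i^2/R^2$ incidences.

Let $P\in S^\perp$ be supported on one colour $A$. Its restriction to any square commutes with every non-bridging check. For each incidence in $A$, record whether the check commutes with the restriction of $P$ to the square. If all of them commute, then each restriction lies in $S^\perp$ and has weight less than $d$, so $P\in S$.

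Hence $g(A)$ is at most the number of incidences in $A$. Adding the two colours and using Lemma 1 gives $2k\le9\sum_i\rho_i^2/R^2$. ∎

### 4.3 An area bound for nested checks

We next show that some loss at each level of a tree cannot be avoided. Kim & Kastoryano [18] obtained sublinear distance for scale-invariant entanglement-renormalization codes, under an assumption of local correctability. The argument here needs no such assumption.

Let the qubits be the leaves of a binary tree. For a node $v$, let $V_v$ be the set of qubits below it. Let $S_v$ be the span of the checks supported in $V_v$, and put $K_v=|V_v|-\dim S_v$.

**Lemma 10.** *There are numbers $w_v\ge0$, with $w_v\le1$ at the leaves and $w_v\ge d$ at the root, such that every node $v$ with children $1,2$ satisfies*
$$w_v^2\le(w_1+w_2)^2-\frac{2w_1w_2}{H_v},\qquad\text{where } H_v=K_1+K_2+1.$$

*Proof.* For $U\subseteq V_v$, let $N_v(U)$ be the sum of $S_v$ and the space of operators on $U$ that commute with $S_v$. These spaces increase with $U$, and $N_v(\emptyset)$ has codimension $2K_v$ in $N_v(V_v)$. Since $S_1\oplus S_2\subseteq S_v\subseteq S_v^\perp$, we have
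$$N_v(U)=\Big(\big(N_1(U\cap V_1)\oplus N_2(U\cap V_2)\big)\cap S_v^\perp\Big)+S_v. \tag{4}$$

A *ladder* at $v$ is a sequence of pairs $(U_i^-,U_i^+)$ of subsets of $V_v$, for $i=0,\dots,e$, such that:

- $U_0^-=\emptyset$ and $U_e^+=V_v$;
- $N_v(U_i^-)=N_v(U_i^+)$, and these spaces are nondecreasing in $i$;
- $a_i=|U_i^-|$ is nondecreasing, and $b_i=|V_v\setminus U_i^+|$ is nonincreasing.

Its *area* is $\sum_{i=1}^e(a_i-a_{i-1})b_{i-1}$. This is the area of the union of the rectangles $[0,a_i]\times[0,b_{i-1}]$. Let $w_v^2$ be the least area of a ladder at $v$. The ladder $(\emptyset,\emptyset),(V_v,V_v)$ shows that $w_v\le|V_v|$, which settles the leaves.

At the root, consider the first $i$ whose space is larger than $S$. Then $U_i^-$ supports a logical operator. The set $U_{i-1}^+$ supports none, so its complement does, by Lemma 1. The area is therefore at least $a_ib_{i-1}\ge d^2$.

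**Passing to a convex path.** Take an optimal ladder at a child $c$. Whenever consecutive pairs have the same space, merge them, keeping the first $U^-$ and the last $U^+$. This only deletes rectangles, so we may assume $e\le2K_c$.

Let $\varphi$ be the greatest convex function on $[0,a_e]$ with $\varphi(a_i)\le b_i$ for all $i$, and let $P_c=\int\varphi$. The graph of $\varphi$, preceded by a vertical segment if necessary, is a convex path from $(0,b_0)$ to $(a_e,0)$. Its corners are among the points $(a_i,b_i)$.

Suppose this path is cut into straight segments, the $i$th of which moves right by $x_i$ and down by $y_i$. The steeper segments come first, so
$$P_c=\sum_{i<j}x_iy_j+\frac12\sum_ix_iy_i=\frac12\sum_{i,j}\min(x_iy_j,\,x_jy_i). \tag{5}$$
The vertical segment contributes nothing. Cut the graph at the abscissae $a_i$, which gives $e$ segments. Then
$$P_c\le\frac12\Big(\sum_i\sqrt{x_iy_i}\Big)^2\le\frac e2\sum_ix_iy_i,\qquad w_c^2\ge\sum_ix_i\,\varphi(a_{i-1})=P_c+\frac12\sum_ix_iy_i.$$
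It follows that
$$P_c\le\frac{2K_c}{2K_c+1}\,w_c^2. \tag{6}$$

**Combining two ladders.** The edges of the convex path group the steps of each child's ladder into consecutive runs. Say that run $s$ raises $a$ by $\alpha_s$ and lowers $b$ by $\beta_s$.

Interleave the runs of the two children in order of decreasing slope $\beta_s/\alpha_s$. Advance one child by one step at a time, and take unions of the two current pairs. By (4), the result is a ladder at $v$. Its area is $w_1^2+w_2^2+I$, where
$$I=\sum_{s\text{ of child }1}\ \ \sum_{s'\text{ of child }2}\min(\alpha_s\beta_{s'},\,\alpha_{s'}\beta_s).$$

For $\lambda>0$, put $f_c(\lambda)=\sum_s\beta_s\mathbf 1[\lambda\beta_s<\alpha_s]$, summed over the runs of child $c$. Then $I=\int_0^\infty f_1f_2$, and (5) gives $\int_0^\infty f_c^2=2P_c$. By Cauchy–Schwarz, $I\le2\sqrt{P_1P_2}$. This step is a planar case of the reversed mixed-volume inequality for coconvex bodies [19].

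Finally, apply (6), the inequality of arithmetic and geometric means, and the concavity of $K\mapsto2K/(2K+1)$. They give $I\le2w_1w_2(1-1/H_v)$, as required. ∎

### 4.4 Proof of Theorem 5

**Claim 1.** A check in layer $l$ has squared range at most $2\cdot4^l$. So $\sum_i\rho_i^2\le2\mu n(L+1)$, and Lemma 9 applies. The case $d=1$ is trivial.

**Claim 2.** Take the largest even $J$ with $4\gamma k\,n_J\le n$, and the least $N=4^s$ with $J^2N\ge k$. Then $n_J=\Theta(n/k)$ and $J^2N\le4k$. Both $J$ and $s$ are $\Theta_\epsilon(\log n)$.

Arrange $N$ copies of the code of Corollary 8 in a dyadic square. Treat the $\kappa=4J^2$ logical qubits of each copy as one symbol of $\mathbb F_{2^\kappa}$, using trace-dual bases for $X$ and $Z$. For large $n$ we have $4\le 2s\le\kappa$. So we can label the copies by distinct field elements in such a way that every dyadic square of $4^i$ copies is a coset of an $\mathbb F_2$-subspace.

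For each $i$ with $\lceil s/2\rceil\le i\le s$, and each dyadic square $Q$ of $4^i$ copies, define a vector indexed by the labels $a$. Its entry is $a^{\,i-\lceil s/2\rceil}$ for $a\in Q$, and zero elsewhere. Here $0^0=1$. Let $W$ be the span of these vectors over $\mathbb F_{2^\kappa}$.

The inner product of two of the vectors is either an empty sum or $\sum_{a\in Q}a^e$, where $Q$ is the smaller square and $e\le s<|Q|-1$. As a polynomial map over $\mathbb F_2$, the function $a\mapsto a^e$ has degree at most the binary weight of $e$. This is less than the dimension of $Q$, so the sum vanishes. Hence $W\subseteq W^\perp$, and we may use $W$ for both the $X$-type and the $Z$-type checks of an outer code. Each vector contributes $2\kappa\le\gamma J^2$ binary checks, supported in its square.

We have $\dim W\le\frac43N/2^s\le N/3$. So at least $\kappa N/3\ge k$ logical qubits remain. Summing the vectors of one level shows that $W$ contains the full row $(a^e)_a$ for each $0\le e\le\lfloor s/2\rfloor$. By the Vandermonde determinant, every nonzero vector of $W^\perp$ has weight above $s/2$. The concatenated code therefore has distance $\Omega(s\,n_J)=\Omega_\epsilon(n\log n/k)$.

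Put the checks assigned to squares of side $2^l$ in layer $l$. For $l\ge1$, this layer has at most $\gamma J^2Nn_J/4^l\le n/4^l$ checks. Fix each unused qubit of the grid with a single-qubit check in layer $0$.

**Claim 3.** Take the largest even $J$ with $n_J\le n$ and $\gamma J^2n_J\le\mu n$. Then $n_J=\Omega(\min\{n,\mu n/\log^2n\})$. Place one copy of the code of Corollary 8 in a dyadic square, and fix the other qubits in layer $0$. Each layer $l\ge1$ has at most $\gamma J^2n_J/4^l\le\mu n/4^l$ checks.

**Claim 4.** If $k>\sqrt n$, Claim 1 suffices, so assume $k\le\sqrt n$. Bisect the grid alternately horizontally and vertically. This gives a binary tree of depth $2L$, to which we apply Lemma 10.

Let $\eta=L^{-1/2}$ and $p=1+\eta$. We first show that
$$w_v^p\le2^\eta(w_1^p+w_2^p)\exp\!\Big(-\tfrac1{10}\min(\eta,1/H_v)\Big). \tag{7}$$
By homogeneity we may assume $w_1+w_2=1$, so that $w_v\le1$. Jensen's inequality gives
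$$2^\eta(w_1^p+w_2^p)\ge e^{\eta\xi},\qquad\text{where }\xi=w_1\ln(2w_1)+w_2\ln(2w_2)\ge0.$$
If $\min(w_1,w_2)\le1/4$, then $\xi>1/10$ and (7) follows. Otherwise $2w_1w_2\ge3/8$. Lemma 10 then gives $w_v^p\le w_v\le e^{-3/(16H_v)}$, and (7) follows again.

Iterate (7) from the root to the leaves. With $q$ a uniformly random qubit, we obtain
$$(d/n)^p\le\mathbb E_q\exp\Big(-\frac1{10}\sum_{v\text{ above }q}\min(\eta,1/H_v)\Big). \tag{8}$$

Consider the $n/2^j$ nodes that hold $2^j$ qubits each. Because the code is nested, a check contained in none of them lies in a layer with $4^l>2^j$. There are at most $\mu n/2^j$ such checks, so the values $K_v$ of these nodes sum to at most $k+\mu n/2^j$. For $j\le L$, their average is thus at most $2\mu$.

Let $\bar H(q)$ be the mean of $H_v$ over the $L$ lowest ancestors of $q$. Then $\mathbb E_q\bar H\le5\mu$. By convexity, the sum in (8) is at least
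$$\frac L{\bar H+1/\eta}\ge\frac12\min\big(L/\bar H,\ \eta L\big).$$
Using $e^{-x}\le1/x$, we get
$$(d/n)^p\le\frac{100\mu}L+e^{-\sqrt L/20}=O(\mu/L).$$
Since $1/p\ge1-\eta$ and $L^\eta=O(1)$, it follows that $d=O(\mu n/L)$. ∎

## 5. Conclusions

We measured nonlocality by the number of long-range checks, with no limit on their weight. In 2D this number determines the best distance up to constant factors, and concatenating a local code with a single outer code is optimal. When the budget is spread over all ranges, as in the stacked architecture, the optimal tradeoff is $kd=\Theta(n\log n)$ for $n^\epsilon\le k\le n^{1-\epsilon}$. Codes that average over a tree reach distance $\Omega(n/\log^2n)$ in that model, and no nested code exceeds $O(n/\log n)$.

Three questions remain open. We have not shown that Theorem 2 is tight for $D\ge3$. A factor of $\log n$ separates our two bounds on the distance of nested codes. Finally, we do not know whether a stack whose checks overlap freely can reach linear distance at constant multiplicity.
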